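# Unequal Worker Speeds Can Turn LSAM into a Ratchet: Limits of Asynchronous Sampling Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Landscape-Smoothed SAM (LSAM) lets workers sample asynchronously around a shared center and moves the center toward the mean of their pooled samples. Teng and Zhang prove an $O(\log T/\sqrt T)$ rate for one worker. We study how far this guarantee extends to $n\ge2$ workers that share one loss, keeping their decaying step sizes and a server rule that is fixed over time.

For Langevin workers with zero or decaying perturbation radius, no coupling strength is safe. For every coupling we give an explicit smooth, coercive loss on $\mathbb R$ on which any constant imbalance of speeds sends the loss to infinity, almost surely and from every initialization. With equal speeds, the time-averaged expected loss stays bounded.

For SGD workers whose fluctuating speeds differ by a factor of at most $\kappa$, we find the exact critical coupling for $L$-smooth losses and small steps. For even $n$ it is $L(1+\kappa)^2/(4\kappa)$. Above it, the moving-average server keeps the single-worker rate. Below it, for sufficiently long rounds, some loss and schedule cause divergence from an open set of initializations.

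## 1 Introduction

We consider minimizing a smooth, possibly nonconvex loss $f(x)=\mathbb E_\xi f(x;\xi)$ with $n$ workers that have access to the same data. Sharpness-Aware Minimization (SAM; Foret et al., 2021) evaluates each gradient after a short ascent step. To distribute it without enlarging the batch, Teng and Zhang (2025) propose LSAM. With a Gaussian kernel, LSAM seeks a mode of

$$\pi_{\rm LSAM}(y)\propto\int \exp\big(-f_{\rm SAM}(x)-\tfrac\lambda2\|x-y\|^2\big)\,dx,$$

where $f_{\rm SAM}$ is the loss after the ascent step. The score of this density is $\lambda(\mathbb E_q[x]-y)$, where $q(\cdot|y)$ is the normalized integrand.

This identity suggests *sampling parallelism*. Each worker runs a chain for $q(\cdot|y)$ at its own pace, and the server averages the first $n\tau$ samples to arrive. All chains have the same target, so it seems harmless that fast workers supply more samples. The convergence theorems of Teng and Zhang, however, concern one worker.

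> Does LSAM remain convergent when its workers run at different speeds?

In general it does not. Pooling gives a fast worker more weight in the center, and the workers then behave like coupled particles at different temperatures. Such a system can act as a heat engine that pushes the model uphill.

We prove three results:

1. With Langevin workers and decaying radius, every constant speed imbalance causes divergence on an explicit loss, whatever the coupling $\lambda$ (Theorem 1).
2. With SGD workers, small steps and the moving-average server, the single-worker rates hold when $\lambda$ exceeds an explicit threshold (Theorem 2).
3. That threshold cannot be lowered uniformly in the round length $\tau$, even with server momentum (Theorem 3).

## 2 Related Work

Coupling to a center underlies EASGD (Zhang et al., 2015), Entropy-SGD (Chaudhari et al., 2017) and the asynchronous sampler of Springenberg et al. (2016). The asynchronous analysis of EASGD treats round-robin updates on a quadratic, while Springenberg et al. model staleness as Gaussian noise. Zhang (2016, §5.3) shows that weakly coupled workers can settle in different wells, and our Theorem 3 starts from such a state.

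For workers with a common loss, asynchronous SGD converges under arbitrary update orders (Mishchenko et al., 2022; Even et al., 2024). The decentralized bounds of Even et al. choose the step size small relative to a given mixing rate. In LSAM the mixing per step is $\eta\lambda$, which shrinks with the step size. Unequal speeds are also known to bias the objective when workers have *different* losses (Wang et al., 2020; Mahran et al., 2026).

Transport driven by two temperatures, or by periodic modulation, is classical in physics (Feynman et al., 1963; Reimann, 2002). Jarzynski and Mazonka (1999) and Ryabov et al. (2016) compute the drift in two-temperature models. Our proofs also use perturbed test functions (Kushner, 1984), the ODE view of asynchrony (Borkar, 1998) and the Schweitzer–Kantorovich inequality.

**Remark 1.** The ratchet principle and these tools are not ours. To our knowledge, the new results are that sample pooling creates a ratchet for every constant speed imbalance, and the exact coupling threshold. Neither counterexample uses heterogeneous data or stale gradients.

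## 3 Theoretical Analysis

### 3.1 Formulation

We combine the rounds of Algorithm 2 of Teng and Zhang with the step sizes and SAM gradients of their convergence analysis. Fix $\lambda,\gamma>0$, radii $\rho_t\ge0$, and $\eta_t=\eta_0/\sqrt{t+1}$.

> **Algorithm 1: round $t$ of asynchronous LSAM**
>
> Worker $i$ starts from its current state $x_t^i$ and takes $k_t^i\ge1$ steps, where $\sum_i k_t^i=n\tau$. Each step is
> $$x^+=x-\eta_t\big(g+\lambda(x-y_t)\big)+\sqrt{2\mathsf T\eta_t}\,\zeta,\qquad g=\nabla f\Big(x+\rho_t\tfrac{\nabla f(x;\xi)}{\|\nabla f(x;\xi)\|+\gamma};\xi\Big),$$
> with fresh $\xi$ and $\zeta\sim N(0,I)$. Its last state is $x_{t+1}^i$.
>
> The server forms the mean $\hat x_t$ of all $n\tau$ new samples $x^+$ and computes $y_{t+1}$.

We speak of *Langevin workers* when $\mathsf T=1$ and *SGD workers* when $\mathsf T=0$. Teng and Zhang propose both. The *speeds* are $r_t^i=k_t^i/\tau$, and we write $h_t=\tau\eta_t$.

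A server is *stable linear* if, for some $\theta\in(0,1)$,

$$y_{t+1}=\sum_{j\ge0}\omega_j\hat x_{t-j},\qquad \sum_j\omega_j=1,\qquad |\omega_j|=O(\theta^j),$$

with $\hat x_s=y_0$ for $s<0$. The *moving-average server* $y_{t+1}=(1-\alpha)y_t+\alpha\hat x_t$, with $\alpha\in(0,1]$, is an example. With that server, $n=\tau=1$ and $\mathsf T=0$, we recover the recursion that Teng and Zhang analyze.

Call a loss *admissible* if it is infinitely differentiable, has bounded gradient and Hessian, and satisfies $f(x)\ge c\|x\|-C$ for some $c>0$ and $C$. With exact gradients, an admissible loss meets their Assumption 1 and all their conditions (C1)–(C4). All proofs are in Appendix B.

### 3.2 Divergence with Langevin Workers

**Theorem 1 (Every constant speed imbalance diverges).** Fix $n\ge2$, $\tau\ge2$ and $\lambda>0$. For all sufficiently large $\nu$, the admissible loss

$$f_\nu(x)=2\nu^{-7}(\cos\nu x+\sin2\nu x)+\nu^{-23}\sqrt{1+x^2}$$

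has the following properties. Run Langevin workers with exact gradients, counts $k^i$ that do not depend on $t$, and radii $\rho_t=O(t^{-1/2})$. Take any stable linear server, any $\eta_0>0$ and any initial points.

(a) If the counts are not all equal, then almost surely $y_t\to+\infty$ and $f_\nu(y_t)=\Theta(\sqrt t)$.

(b) If the counts are all equal, then $\frac1T\sum_{t<T}\mathbb E f_\nu(y_t)=O(1)$.

(c) At the limiting radius $\rho=0$, every conditional $q(\cdot|y)$ is strongly log-concave, and the exact score of $\pi_{\rm LSAM}$ points toward the origin whenever $|y|\ge1$.

**Remark 2.** Teng and Zhang use $n=4$ and $\tau=16$ in their experiments. With those values, counts $(17,16,16,15)$ diverge on $f_\nu$, while $(16,16,16,16)$ satisfy (b). By (c), the center moves against the score that it is meant to estimate. Since $|f_\nu''|\le11\nu^{-5}$, no assumption of the form $\lambda\ge CL$ excludes the example. The growth constant in (a) is very small, and we have not optimized it.

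### 3.3 Convergence Rate with SGD Workers

Without injected noise, a sufficiently strong coupling does give convergence. A schedule has *ratio at most $\kappa$* if $\max_i k_t^i\le\kappa\min_i k_t^i$ in every round. Its counts may depend on the past, but they are fixed before the round's samples are drawn. Define

$$K_n(\kappa)=1+\frac{\lfloor n^2/4\rfloor}{n^2}\,\frac{(\kappa-1)^2}{\kappa}.$$

For even $n$, this is the Kantorovich constant $(1+\kappa)^2/(4\kappa)$.

**Assumption 1.** The loss $f$ is bounded below. The gradients $\nabla f(\cdot;\xi)$ are $L$-Lipschitz and unbiased, with variance at most $\sigma^2$. The function $f+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\in(0,L]$.

The last condition always holds with $\ell=L$. We measure stationarity by

$$Q_t=\frac1n\sum_i\big(\|\nabla f(x_t^i)\|^2+\|x_t^i-y_t\|^2\big).$$

Up to constants, $Q_t$ bounds $\|\nabla f(y_t)\|^2$ and the mean square of the residuals $G_t^i=\nabla f(x_t^i)+\lambda(x_t^i-y_t)$.

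**Theorem 2 (Convergence above the threshold).** Let Assumption 1 hold with $\lambda>K_n(\kappa)\ell$. There are $c_0,C>0$, depending only on $L,\ell,\lambda,\kappa$ and $K_n(\kappa)$, with the following property. For SGD workers, the moving-average server, $\tau\eta_0\le c_0\alpha$ and every schedule of ratio at most $\kappa$,

$$\frac1T\sum_{t<T}\mathbb E Q_t\le\frac C{\sqrt T}\Big(\frac{\Delta}{\tau\eta_0}+\eta_0\sigma^2(1+\log T)+\sum_{t<T}\frac{\rho_t^2}{\sqrt{t+1}}\Big).$$

Here $\Delta=f(y_0)-\inf f+\frac1n\sum_i\big(f(x_0^i)-\inf f+L\|x_0^i-y_0\|^2\big)$.

The bound is $O(\log T/\sqrt T)$ for $\rho_t=O(t^{-1/2})$, and a constant radius adds $O(\rho^2)$. These are the single-worker rates, and they need no bound on the gradient norm.

**Theorem 3 (Divergence below the threshold).** Let $n\ge2$, $\kappa>1$ and $0<\lambda<K_n(\kappa)L$. Fix a stable linear server and any $\rho,g_0>0$. There exist an admissible $L$-smooth loss on $\mathbb R^2$, a nonempty open set of initializations, and $\tau_0,h_*>0$ with the following property.

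For every $\tau\ge\tau_0$ and $0<\eta_0\le h_*/\tau$, there is a predetermined schedule of ratio at most $\kappa$ under which SGD workers with exact gradients and any radii $\rho_t\le\rho$ satisfy $f(y_t)=\Theta(\sqrt t)$. Moreover, for every $t$,

$$\min_i\|\nabla f(x_t^i)\|\ge g_0,\qquad \max_i\|G_t^i\|\ge g_0.$$

Thus $K_n(\kappa)L$ is the critical coupling for $L$-smooth losses. Below it, even an analogue of the floor $4L^2\rho^2$ in Theorem 3 of Teng and Zhang fails, because $g_0$ is arbitrary. We do not treat equality.

## 4 Algorithm

### 4.1 Speeds Act as Temperatures

Consider constant speeds and small steps. The center follows the weighted mean $x_w=\frac1n\sum_i r_ix_i$, and the Langevin workers approximate

$$dx_i=-r_i\big(f'(x_i)+\lambda(x_i-x_w)\big)\,ds+\sqrt{2r_i}\,dW_i.\tag{1}$$

The drift is the negative gradient of $\sum_i r_i\big(f(x_i)+\frac\lambda2(x_i-x_w)^2\big)$, but coordinate $i$ has temperature $r_i$. The asymmetric ripple in $f_\nu$ converts the resulting heat flow into motion. Equation (1) only guides the proof. Theorem 1 concerns the discrete algorithm.

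### 4.2 Server Acceleration

The Nesterov server $y_{t+1}=\hat x_t+\beta(\hat x_t-\hat x_{t-1})$ is stable linear. So is every time-invariant linear momentum rule that converges geometrically to a constant input. Theorems 1 and 3 therefore apply to these servers.

### 4.3 Distributed Averaging

A natural repair is to give each worker one vote, by setting $\hat x_t=\frac1n\sum_i x_{t+1}^i$. The moving-average step then never increases

$$\Phi=\sum_i\big(f(x_i)+\tfrac\lambda2\|x_i-y\|^2\big).$$

For SGD workers, the one-step descent inequality of Teng and Zhang can therefore be summed over any schedule. For Langevin workers, the analogue of (1) becomes $dx_i=-r_i\partial_i\Phi\,ds+\sqrt{2r_i}\,dW_i$, with $y$ the unweighted mean. This diffusion is reversible with respect to $e^{-\Phi}$ for all constant speeds.

## 5 Conclusion

The single-worker theory of LSAM does not extend to pooled asynchronous sampling under its stated assumptions. Langevin workers can diverge at every coupling, and SGD workers have the critical coupling $K_n(\kappa)L$. These are worst-case results and do not dispute the reported experiments. They do not cover momentum inside the workers or a server rate that tends to zero.

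## Appendix A: Additional Theorems

For constant speeds $r$, let $R=\operatorname{diag}(r)$ and $B=\lambda(R-rr^\top/n)$. The matrix $B$ is symmetric positive semidefinite, with kernel spanned by $\mathbf 1$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and set

$$\Sigma=2\int_0^\infty e^{-sB}\Pi R\Pi e^{-sB}ds,\qquad \mathcal E=\operatorname{tr}(R^{-1}B\Sigma B)-\operatorname{tr}B.$$

The matrix $\Sigma$ is positive definite on $\mathbf 1^\perp$. With $X=(x_1,\dots,x_n)$, the generator of (1) for $f_\nu$ is

$$\mathcal L=\mathcal L_0-\sum_j r_jf_\nu'(x_j)\partial_j,\qquad \mathcal L_0=\sum_j r_j\partial_j^2-BX\cdot\nabla.$$

**Lemma 4 (Imbalance).** We have $\mathcal E\ge0$, with equality exactly when $r=\mathbf 1$.

For example, $r=(1+s,1-s)$ gives $\mathcal E=\lambda s^2$.

**Proposition 5 (Ratchet drift).** For large $\nu$ there is a function $\mathcal H:\mathbb R^n\to\mathbb R$ with bounded derivatives of orders one to three such that

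$$\Big|\mathcal H(X)-\sum_jx_j\Big|\le C_\nu(1+\|\Pi X\|)$$

and, uniformly in $X$,

$$\mathcal L\mathcal H=3\mathcal E\nu^{-22}-\nu^{-23}\sum_j\frac{r_jx_j}{\sqrt{1+x_j^2}}+O(\nu^{-24}).\tag2$$

The implied constant depends only on $r$ and $\lambda$.

**Lemma 6 (One Langevin round).** In the setting of Theorem 1, let $X_t=(x_t^i)_i$, and write $\|\cdot\|_q$ for the $L^q$ norm. Then $\|\Pi X_t\|_6=O(1)$, $\|y_t-r\cdot X_t/n\|_6=O(\sqrt{h_t})$, and

$$X_{t+1}=X_t-h_t\big(Rf_\nu'(X_t)+BX_t\big)+\sqrt{2h_t}R^{1/2}\zeta_t+h_te_t.\tag3$$

Here $f_\nu'$ acts coordinatewise, $\zeta_t$ is standard Gaussian and independent of the past, and $\|e_t\|_6=O(\sqrt{h_t})$.

**Lemma 7 (Variance comparison).** Let $r$ be speeds of ratio at most $\kappa$. Put $w_i=r_i/n$, $x_w=\sum_iw_ix_i$ and $\bar x=\frac1n\sum_ix_i$. Then

$$\sum_iw_i\|x_i-\bar x\|^2\le K_n(\kappa)\sum_iw_i\|x_i-x_w\|^2.$$

## Appendix B: Proofs

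Auxiliary notation is local to each proof, and constants may change from line to line.

### B.1 Proofs for Appendix A

**Proof of Lemma 4.** We have $B\Sigma+\Sigma B=2\Pi R\Pi$. Multiplying by the pseudoinverse $\Sigma^+$ and taking traces gives $\operatorname{tr}(R\Sigma^+)=\operatorname{tr}B$. Hence

$$\mathcal E=\big\|R^{-1/2}B\Sigma^{1/2}-R^{1/2}(\Sigma^+)^{1/2}\big\|_F^2.$$

If this vanishes, then $B\Sigma=R\Pi$. Multiplying on the left by $\mathbf 1^\top$ gives $r^\top\Pi=0$, so $r=\mathbf 1$. Conversely, $r=\mathbf 1$ gives $B=\lambda\Pi$, $\Sigma=\Pi/\lambda$ and $\mathcal E=0$. ∎

**Proof of Proposition 5.** Constants in this proof do not depend on $\nu\ge1$.

*Step 1: inverting $\mathcal L_0$.* For $v\in\mathbb R^n$, put $E_v(X)=e^{\mathrm iv\cdot X}$, $v_s=e^{-sB}v$ and $q_s=\int_0^sv_u^\top Rv_u\,du$. Direct differentiation shows that $P_sE_v=e^{-q_s}E_{v_s}$ solves $\partial_sP_sE_v=\mathcal L_0P_sE_v$. Since $\mathbf 1\cdot v_s$ is constant, the limit as $s\to\infty$ is

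$$\mathcal ME_v=\begin{cases}e^{-v^\top\Sigma v/2},&\mathbf 1\cdot v=0,\\0,&\text{otherwise.}\end{cases}$$

Let $\mathcal A$ consist of the functions $u=\int E_v\,\mu(dv)$, where $\mu$ is a finite complex measure with bounded support in $\{v:\mathbf 1\cdot v\in\nu\mathbb Z\}$. Let $\|u\|_{\mathcal A}$ be the total variation of $\mu$. This norm is submultiplicative and dominates the supremum norm.

Extend $P_s$ and $\mathcal M$ linearly, and define

$$\mathcal Gu=\int_0^\infty(P_su-\mathcal Mu)\,ds.$$

The integrand and its derivatives decay exponentially, locally uniformly in $X$. Thus $\mathcal L_0\mathcal Gu=\mathcal Mu-u$. Moreover,

$$\|\partial_j\mathcal Gu\|_{\mathcal A}\le\|u\|_{\mathcal A}\sup_v\int_0^\infty\|v_s\|e^{-q_s}ds\le C\|u\|_{\mathcal A}.\tag4$$

To verify the last bound, consider two cases.

- If $\mathbf 1\cdot v\ne0$, then $\|v_s\|\ge n^{-1/2}$, so $\|v_s\|\le C\partial_sq_s$.
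- If $\mathbf 1\cdot v=0$, then $\|v_s\|\le\|v\|e^{-s/C}$ and $q_s\ge\|v\|^2\min(s,1)/C$.

In each case the integral is bounded uniformly in $v$.

*Step 2: the test function.* Let $A=\nu^{-7}$ and

$$p(x)=2\cos\nu x+2\sin2\nu x=\sum_ap_ae^{\mathrm ia\nu x},\qquad p_{\pm1}=1,\quad p_{\pm2}=\mp\mathrm i.$$

Put $\mathcal L_1=-\sum_jr_jp'(x_j)\partial_j$, and define

$$\chi_0=\sum_jx_j,\qquad u_m=\mathcal L_1\chi_{m-1},\qquad\chi_m=\mathcal Gu_m,\qquad\mathcal H=\sum_{m=0}^3A^m\chi_m.$$

These functions are real. By (4), $u_m$ and $\partial_j\chi_m$ have $\mathcal A$-norm $O(\nu^m)$. Their frequencies are bounded, so their derivatives are bounded too. For $m\ge1$, the function $\chi_m$ is Lipschitz and periodic in the direction $\mathbf 1$. This gives the stated bound on $\mathcal H-\chi_0$.

Since $\mathcal L_0\chi_0=0$, the sum telescopes:

$$(\mathcal L_0+A\mathcal L_1)\mathcal H=\sum_{m=1}^3A^m\mathcal Mu_m+A^4u_4.$$

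Also $A^4u_4=O(\nu^{-24})$ and $\partial_j\mathcal H=1+O(\nu^{-6})$. Equation (2) will therefore follow from

$$\mathcal Mu_1=\mathcal Mu_2=0,\qquad\mathcal Mu_3=3\mathcal E/\nu+O(\nu^{-3}).\tag5$$

*Step 3: the first two orders.* With unit vectors $\mathbf e_j$,

$$u_1=-\mathrm i\nu\sum_{a,j}ap_ar_jE_{a\nu\mathbf e_j},\qquad\mathcal L_1E_v=\nu\sum_{b,k}bp_br_k(\mathbf e_k\cdot v)E_{v+b\nu\mathbf e_k}.\tag6$$

Every frequency of $u_1$ has nonzero sum, so $\mathcal Mu_1=0$.

In $\mathcal Mu_2$, only terms with $b=-a$ survive. Replacing $a$ by $-a$ reverses the factor $\mathbf e_k\cdot v_s$. It preserves $ab\,p_ap_b$ and both exponential factors. These terms cancel in pairs.

*Step 4: the third order.* Apply (6) repeatedly, rescale frequencies by $\nu$, and rescale times by $\varepsilon=\nu^{-2}$. This gives

$$\mathcal Mu_3=-\mathrm i\nu\sum_{a+b+c=0}abc\,p_ap_bp_c\sum_{j,k,l}r_jr_kr_l\,I,$$

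where $a,b,c\in\{\pm1,\pm2\}$ and

$$I=\int_0^\infty\!\!\int_0^\infty(\mathbf e_k\cdot v_s)(\mathbf e_l\cdot z_t)\exp\Big(-\int_0^sv_u^\top Rv_u\,du-\int_0^tz_u^\top Rz_u\,du-\frac{\bar z^\top\Sigma\bar z}{2\varepsilon}\Big)ds\,dt.$$

The rescaled frequencies are

$$v_s=e^{-\varepsilon sB}a\mathbf e_j,\qquad z_t=e^{-\varepsilon tB}(v_s+b\mathbf e_k),\qquad\bar z=z_t+c\mathbf e_l.$$

Because $\mathbf 1\cdot v_s=a\neq0$ and $\mathbf 1\cdot z_t=-c\ne0$, the integrand is $O(e^{-(s+t)/C})$. We may thus restrict to $s+t\le\varepsilon^{-1/4}$ at a cost of $O(\varepsilon^2)$.

If $j,k,l$ are not all equal, then $a\mathbf e_j+b\mathbf e_k+c\mathbf e_l$ is a nonzero integer vector. On the restricted region, $\bar z\perp\mathbf 1$ and $\|\bar z\|\ge1/2$ for small $\varepsilon$. Hence $I=O(\varepsilon^2)$.

Now let $j=k=l$. Write $D=as-ct$ and $\Gamma_j=(B\Sigma B)_{jj}$. Up to errors $O(\varepsilon^2(s+t)^2)$,

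$$v_s=a\mathbf e_j-\varepsilon asB\mathbf e_j,\qquad z_t=-c\mathbf e_j-\varepsilon DB\mathbf e_j,\qquad\bar z=-\varepsilon DB\mathbf e_j.$$

To first order, the two integrals in the exponent sum to $r_j(a^2s+c^2t)-\varepsilon r_jB_{jj}D^2$. The integrand is therefore

$$-ac\,e^{-r_j(a^2s+c^2t)}\Big[1+\varepsilon B_{jj}\Big(\frac Dc-s\Big)+\varepsilon\Big(r_jB_{jj}-\frac{\Gamma_j}2\Big)D^2+O\big(\varepsilon^2(1+s+t)^4\big)\Big].$$

Put $J=a^{-2}+c^{-2}-(ac)^{-1}$. For independent exponential variables $s,t$ of rates $r_ja^2$ and $r_jc^2$,

$$\mathbb E(D/c-s)=-J/r_j,\qquad \mathbb ED^2=2J/r_j^2.$$

It follows that

$$abc\,r_j^3I=-r_jb+\varepsilon\,bJ\,(\Gamma_j/r_j-B_{jj})+O(\varepsilon^2).$$

The factors $\Gamma_j/r_j-B_{jj}$ sum to $\mathcal E$.

The possible triples $(a,b,c)$ are the three orderings of $(1,1,-2)$ and their negatives. Over the former, $p_ap_bp_c=\mathrm i$, $\sum b=0$, and $\sum bJ=\frac74+\frac74-2=\frac32$. For the negatives, both $p_ap_bp_c$ and $b$ change sign. Thus

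$$\mathcal Mu_3=-\mathrm i\nu\cdot3\mathrm i\,\varepsilon\mathcal E+O(\nu\varepsilon^2),$$

which proves (5). ∎

**Proof of Lemma 6.** Define

$$a_t=\|\Pi X_t\|_6,\qquad l_t=\|y_t-r\cdot X_t/n\|_6,\qquad Z_t=\max_{s\le t}(1+a_s+l_s).$$

Each $Z_t$ is finite. Let $d_t$ be the $L^6$ norm of the largest displacement of a worker within round $t$.

The gradient is bounded and a round has $n\tau$ steps, so $d_t\le C\sqrt{h_t}Z_t$. Telescoping in the server formula gives

$$l_t\le C\theta^t+C\sum_{s<t}\theta^{t-s}d_s\le C\sqrt{h_t}Z_t.$$

Summing the steps of one round yields (3), with

$$\|e_t\|_6\le C(d_t+l_t+\rho_t)\le C\sqrt{h_t}Z_t.$$

It remains to bound $Z_t$. For $t\ge t_0$ and $t_0$ large, $I-h_tB$ contracts $\mathbf 1^\perp$ by a factor $1-ch_t$. Project (3) and unroll it from $t_0$. The bounded gradient contributes at most $C$, and the Gaussian terms sum to a Gaussian with bounded covariance. Hence

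$$a_t\le a_{t_0}+C+C\sqrt{h_{t_0}}Z_t,$$

with $C$ independent of $t_0$. Together with the bound on $l_t$, this gives $Z_t\le Z_{t_0}+C+C\sqrt{h_{t_0}}Z_t$. Choosing $t_0$ with $C\sqrt{h_{t_0}}\le1/2$ shows that $\sup_tZ_t<\infty$. ∎

**Proof of Lemma 7.** Let $\mathsf v=\sum_iw_i\|x_i-x_w\|^2$. We have

$$\bar x-x_w=\sum_iw_i(r_i^{-1}-1)(x_i-x_w).$$

Cauchy–Schwarz gives $\|\bar x-x_w\|^2\le(\frac1n\sum_ir_i^{-1}-1)\mathsf v$. Therefore

$$\sum_iw_i\|x_i-\bar x\|^2=\mathsf v+\|\bar x-x_w\|^2\le\frac{(\sum_ir_i)(\sum_ir_i^{-1})}{n^2}\,\mathsf v.$$

The last fraction is scale invariant and convex in each $r_i$ separately. Its maximum on $[1,\kappa]^n$ is thus attained at a vertex. With $a$ coordinates equal to $\kappa$, its value is $1+a(n-a)(\kappa-1)^2/(\kappa n^2)\le K_n(\kappa)$. ∎

### B.2 Proofs for Section 3.2

**Proof of Theorem 1.** There are finitely many count vectors for given $n$ and $\tau$, so one threshold on $\nu$ serves for all of them. Taylor's formula and Lemma 6 give

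$$\mathcal H(X_{t+1})-\mathcal H(X_t)=h_t\mathcal L\mathcal H(X_t)+\mu_t+\epsilon_t,\qquad\|\mu_t\|_2\le Ch_t^{1/2},\quad\|\epsilon_t\|_2\le Ch_t^{3/2}.\tag7$$

Here $\mu_t$ collects the linear and centered quadratic terms in $\zeta_t$, so it is a martingale difference. Put $S_t=\sum_{s<t}h_s=\Theta(\sqrt t)$.

*Part (a).* Lemma 4 gives $\mathcal E>0$. For large $\nu$, equation (2) then gives

$$2\mathcal E\nu^{-22}\le\mathcal L\mathcal H\le4\mathcal E\nu^{-22}\quad\text{everywhere.}$$

Both $\sum_t\mathbb E\mu_t^2/S_{t+1}^2$ and $\sum_t\mathbb E|\epsilon_t|/S_{t+1}$ are finite. Martingale convergence and Kronecker's lemma give $\sum_{s<t}(\mu_s+\epsilon_s)=o(S_t)$ almost surely. Hence $\mathcal H(X_t)/S_t$ eventually lies between two positive constants.

By Proposition 5 and Lemma 6, $\mathcal H(X_t)-ny_t$ is bounded in $L^6$. By Borel–Cantelli, it is almost surely $o(\sqrt t)$. Thus $y_t/\sqrt t$ eventually lies between two positive constants. Finally, $f_\nu(y)=\nu^{-23}|y|+O(1)$.

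*Part (b).* Now $r=\mathbf 1$ and $\mathcal E=0$. With $\bar x=\frac1n\sum_jx_j$,

$$\bar x\sum_j\frac{x_j}{\sqrt{1+x_j^2}}\ge n|\bar x|-C(1+\|\Pi X\|).$$

For large $\nu$, Proposition 5 therefore gives $\mathcal H\,\mathcal L\mathcal H\le-c|\bar x|+C(1+\|\Pi X\|)$.

Let $b_t=\mathbb E\mathcal H(X_t)^2$. By (7) and Young's inequality,

$$\begin{aligned}b_{t+1}&\le b_t-ch_t\mathbb E|\bar x_t|+Ch_t+Ch_t^{3/2}\sqrt{b_t}\\&\le\Big(1+\frac1{4(t+1)}\Big)b_t-ch_t\mathbb E|\bar x_t|+Ch_t.\end{aligned}$$

Dropping the negative term and iterating gives $b_t=O(\sqrt t)$. Summing the inequality then gives $\sum_{t<T}h_t\mathbb E|\bar x_t|=O(\sqrt T)$. The claim follows because $h_t\ge h_0/\sqrt T$ for $t<T$ and $\mathbb E|y_t-\bar x_t|=O(1)$.

*Part (c).* Strong log-concavity holds once $11\nu^{-5}<\lambda$. For the score, put $\delta=\nu^{-23}$, $\langle x\rangle=\sqrt{1+x^2}$ and

$$\phi_y(x)=\lambda(x-y)e^{-\delta\langle x\rangle-\lambda(x-y)^2/2}.$$

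Write $e^{-f_\nu(x)+\delta\langle x\rangle}=\bar c+\tilde p(x)$, where $\tilde p$ has mean zero and period $2\pi/\nu$. Then $\tilde p$ is bounded uniformly in $\nu$, and $\bar c\ge1$ by Jensen's inequality. The score has the sign of $\bar c\int\phi_y+\int\tilde p\,\phi_y$.

Let $Z\sim N(0,1/\lambda)$. One integration by parts gives

$$\int\phi_y=-\delta\sqrt{2\pi/\lambda}\;e^{-\delta\langle y\rangle}\Big(\mathbb E\frac{y+Z}{\langle y+Z\rangle}+O(\delta)\Big),$$

uniformly in $y$. The expectation is odd and strictly increasing in $y$, so it is bounded away from zero for $|y|\ge1$.

Integrating by parts 24 times, with mean-zero antiderivatives of $\tilde p$, gives

$$\Big|\int\tilde p\,\phi_y\Big|\le C\nu^{-24}\int|\phi_y^{(24)}|\le C\nu^{-24}e^{-\delta\langle y\rangle},$$

where $C$ depends only on $\lambda$. For large $\nu$ and $|y|\ge1$, the first integral determines the sign. ∎

### B.3 Proofs for Section 3.3

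**Proof of Theorem 2.** Write $K=K_n(\kappa)$. All speeds lie in $[1/\kappa,\kappa]$.

*Step 1: a potential that does not depend on the speeds.* The function

$$\psi_m(x)=f(x)-\inf f+\ell\|x-m\|^2$$

is nonnegative, $\ell$-strongly convex and $3L$-smooth. Define

$$M_t=\frac{\lambda h_t}{\alpha(1-\eta_t\lambda)},\qquad V_t=\min_m\Big[\frac1n\sum_i\psi_m(x_t^i)+M_t\psi_m(y_t)\Big].$$

For small $c_0$ we have $\eta_t\lambda\le1/2$ and $M_{t+1}\le M_t\le1$. In particular, $V_0\le\Delta$.

Fix a round, condition on its start and its counts, and drop the index $t$. The minimizer is $m=(1-\vartheta)\bar x+\vartheta y$, where $\vartheta=M/(1+M)\le1/2$. Write $\psi=\psi_m$. Let $\langle\cdot\rangle$ denote the average over the $n\tau$ steps $x\to x^+$ of the round.

*Step 2: one round.* Convexity, followed by Jensen's inequality with strong convexity, gives

$$\psi(y_{t+1})-\psi(y)\le\alpha\big\langle\psi(x^+)-\psi(y)-\tfrac\ell2\|x^+-\hat x\|^2\big\rangle.$$

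The worker terms in the potential change by $\tau\langle\psi(x^+)-\psi(x)\rangle$. Using the old $m$ and $M$ to bound $V_{t+1}$, we obtain

$$(1-\eta\lambda)(V_{t+1}-V_t)\le\tau\big\langle\psi(x^+)-\psi(x)+\eta\lambda(\psi(x)-\psi(y))\big\rangle-\tfrac{h\lambda\ell}2\langle\|x^+-\hat x\|^2\rangle.$$

Since $\|g-\nabla f(x;\xi)\|\le L\rho$, smoothness gives, conditionally on everything before a step,

$$\begin{aligned}\mathbb E\psi(x^+)-\psi(x)\le{}&-\eta\nabla\psi(x)\cdot\big(\nabla f(x)+\lambda(x-y)\big)+\eta L\rho\|\nabla\psi(x)\|\\&+C\eta^2\big(\|\nabla f(x)\|^2+\|x-y\|^2+\rho^2+\sigma^2\big).\end{aligned}$$

Strong convexity also gives

$$\psi(x)-\psi(y)\le\nabla\psi(x)\cdot(x-y)-\tfrac\ell2\|x-y\|^2.$$

Put $p(x)=\nabla f(x)+\ell(x-m)$, so that $\nabla\psi\cdot\nabla f=\|p\|^2-\ell^2\|x-m\|^2$. Let

$$d^2=\mathbb E\langle\|x-x^i\|^2+\|x^+-x^i\|^2\rangle,$$

where $x^i$ is the starting state of the worker taking the step. Combining these estimates yields

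$$(1-\eta\lambda)\mathbb E(V_{t+1}-V_t)\le-h\,\mathbb E\mathcal D+Ch\rho\sqrt{Q+d^2}+Ch\eta(Q+d^2+\rho^2+\sigma^2),\tag8$$

where

$$\mathcal D=\big\langle\|p(x)\|^2-\ell^2\|x-m\|^2+\tfrac{\lambda\ell}2\|x-y\|^2+\tfrac{\lambda\ell}2\|x^+-\hat x\|^2\big\rangle.$$

*Step 3: the threshold.* Let $\mathcal D_0$ be $\mathcal D$ with $x,x^+$ replaced by $x^i$, and $\hat x$ replaced by $x_w$. Put

$$\mathsf v=\sum_iw_i\|x^i-x_w\|^2,\qquad N=\mathsf v+\tfrac12\|x_w-y\|^2.$$

Convexity and Lemma 7 give

$$\sum_iw_i\|x^i-m\|^2\le(1-\vartheta)K\mathsf v+\vartheta(\mathsf v+\|x_w-y\|^2)\le KN.$$

The last two terms of $\mathcal D_0$ sum to $\lambda\ell N$. Hence

$$\mathcal D_0\ge\sum_iw_i\|p(x^i)\|^2+\ell(\lambda-K\ell)N\ge cQ.$$

The second inequality uses $\nabla f(x^i)=p(x^i)-\ell(x^i-m)$, the bound $\sum_iw_i\|x^i-y\|^2\le2N$, and $w_i\ge1/(\kappa n)$.

*Step 4: motion within the round.* Let $d_s$ be the $L^2$ displacement of worker $i$ after $s\le\kappa\tau$ steps. Then

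$$d_s\le\eta\sum_{s'<s}\big(\|G^i\|+(L+\lambda)d_{s'}+L\rho\big)+\eta\sigma\sqrt s.$$

If $\kappa h(L+\lambda)\le1/2$, it follows that $d^2\le C\big(h^2(Q+\rho^2)+h\eta\sigma^2\big)$.

Expanding the four squares in $\mathcal D$ gives $\mathbb E|\mathcal D-\mathcal D_0|\le C(d\sqrt Q+d^2)$. Insert these bounds into (8), apply Young's inequality, and decrease $c_0$. We obtain

$$\mathbb EV_{t+1}\le V_t-ch_tQ_t+Ch_t(\rho_t^2+\eta_t\sigma^2).$$

Take total expectations and sum over $t<T$. The theorem follows from $V_T\ge0$ and $h_t\ge\tau\eta_0/\sqrt T$. ∎

**Proof of Theorem 3.** The first coordinate will hold two groups of workers apart. The schedule moves them among three equilibria, and these drive the second coordinate like a stepper motor.

*Step 1: two speed profiles.* Choose $\kappa'\in(1,\kappa)$ and $L_1$ such that

$$\Lambda:=\lambda/K_n(\kappa')<L_1<L.$$

Split the workers into groups $\mathsf A$ and $\mathsf B$, of sizes $a=\lfloor n/2\rfloor$ and $b=n-a$. In profile $r^+$, the workers of $\mathsf A$ are $\kappa'$ times as fast as those of $\mathsf B$. Profile $r^-$ reverses the roles. The shares of $\mathsf A$ in the total work are

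$$p_+=\frac{\kappa'a}{\kappa'a+b},\qquad p_-=\frac a{a+\kappa'b}.$$

Define the vector fields

$$F_i^\pm(X)=-r_i^\pm\Big(\nabla f(x_i)+\lambda\Big(x_i-\frac1n\sum_kr_k^\pm x_k\Big)\Big).$$

For $p=\vartheta p_++(1-\vartheta)p_-$ with $\vartheta\in(0,1)$, put $F^p=\vartheta F^++(1-\vartheta)F^-$. This field has the form

$$F_i^p=-\bar r_i\nabla f(x_i)-\sum_kJ_{ik}(x_i-x_k),\qquad J_{ik}\ge0,\quad\bar r_i\in[1/\kappa,\kappa].$$

We will use the following maximum principle. Suppose that

$$\dot e_i=-\bar r_i(\beta e_i+z_i)-\sum_kJ_{ik}(e_i-e_k),\qquad |z_i|\le Z.$$

At a coordinate of largest modulus, the coupling points inward. Hence

$$\|e(s)\|_\infty\le\begin{cases}e^{-\beta s/\kappa}\|e(0)\|_\infty+Z/\beta,&\beta>0,\\ \|e(0)\|_\infty+\kappa Zs,&\beta=0.\end{cases}\tag9$$

*Step 2: three split equilibria.* For a one-dimensional loss $U$, group positions $u_A,u_B$ form an equilibrium of $F^p$ exactly when

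$$pU'(u_A)=-\lambda\mu(p)(u_A-u_B)=-(1-p)U'(u_B),\tag{10}$$

where $\mu(p)=p(1-p)-(p_+-p)(p-p_-)$. At $p_*=a/n$, substitution gives $\lambda\mu(p_*)=\Lambda p_*(1-p_*)$.

Set $u_A^*=b/n$ and $u_B^*=-a/n$. Choose a smooth $U$ with $|U''|\le L_1$, with $U'(u)=\operatorname{sign}u$ for large $|u|$, and with

$$U'(u)=-\Lambda u^*+L_1(u-u^*)\qquad\text{for }|u-u^*|\le\varrho,\quad u^*\in\{u_A^*,u_B^*\}.$$

Such a $U$ exists for every sufficiently small $\varrho\le1/3$. Indeed, the chord of $U'$ between the two points has slope $-\Lambda>-L_1$. This is where the threshold is used.

With these affine formulas for $U'$, the solution of (10) is determined by

$$U'(u_A)=-(1-p)Y(p),\qquad U'(u_B)=pY(p),\qquad Y(p)=\frac{(L_1+\Lambda)\lambda\mu(p)}{L_1p(1-p)+\lambda\mu(p)}.$$

At $p_*$ it equals $(u_A^*,u_B^*)$. Since $\mu(0),\mu(1)>0$, the rational functions $(1-p)Y$ and $pY$ vanish at $1$ and $0$, respectively. They do not vanish at $p_*$, so neither is constant.

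We can therefore choose $p_0,p_1,p_2$ near $p_*$ such that the six points $u_A(p_j),u_B(p_j)$ are distinct, and each lies within $\varrho/8$ of its $u^*$. Choose $0<\delta\le\varrho/8$ so that their closed $\delta$-neighborhoods are disjoint. Extend $p_j$ with period three.

*Step 3: the loss.* Let $\varphi$ be smooth and compactly supported, and equal to $j$ on the $\delta$-neighborhoods of $u_A(p_j)$ and $u_B(p_j)$, for $j=0,1,2$. Let $W$ be smooth, with these properties:

- $W'$ has period three and positive mean on $[-4,\infty)$;
- $W'(v)=v$ for $|v|\le4/3$;
- $W'=-1$ on $(-\infty,-5]$.

For small $\epsilon>0$, the loss

$$f(u,v)=U(u)+\epsilon W(v-\varphi(u))$$

is admissible and $L$-smooth. Let $\mathcal B_j(\delta)$ be the set of configurations in which every $u_i$ is within $\delta$ of its group's equilibrium for $p_j$, and every $v_i$ is within $\delta$ of $j$.

**Claim.** For small $\epsilon$ there is $H$, independent of $j\ge1$, with the following property. The flow of $F^{p_j}$ started in $\mathcal B_{j-1}(\delta)$ lies in $\mathcal B_j(\delta/2)$ at all times $s\ge H$. Throughout, $|u_i-u^*|\le3\varrho/4$ and $|v_i-j|\le5/4$.

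To prove this, apply (9) to the deviations of the $u_i$ from the new equilibrium. They start below $3\varrho/8$, and we may take $\beta=L_1$ and $Z=C\epsilon$. If $C\epsilon/L_1\le\delta/4$, the $u_i$ stay in the stated region. Their deviations are at most $\delta/2$ after a time $H_1$ that does not depend on $\epsilon$.

Decrease $\epsilon$ so that (9) with $\beta=0$ gives $|v_i-j|\le5/4$ up to time $H_1$. From then on, $\varphi(u_i)=j\bmod3$, so $\partial_vf=\epsilon(v_i-j)$. A final application of (9), with $\beta=\epsilon$ and $Z=0$, proves the claim.

*Step 4: the schedule.* Round $\tau r^\pm$ to integer counts with sum $n\tau$, changing each entry by at most one. For large $\tau$, these counts have ratio at most $\kappa$.

Group the rounds into blocks of length $P$, where $Ph_0\le1$. In phase $j\ge1$, each block uses $r^+$ for its first $\lfloor\vartheta_jP\rfloor$ rounds and $r^-$ for the rest, where $\vartheta_j$ corresponds to $p_j$. A phase ends at the first block boundary at which its duration $\sum h_t$ has reached $H$. Each phase therefore lasts between $H$ and $H+1$.

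Start in the interior of $\mathcal B_0(\delta)$, with $\|y_0\|<3$. For now, suppose that $\rho$ is small. We show by induction on the rounds that, in each phase $j$:

- $X_t$ stays within $\delta/2$, in every coordinate, of the flow started at the beginning of the phase;
- all samples lie within distance $3$ of $(0,j)$.

Constants below do not depend on $j,P,\tau,h_0$ or $\rho\le1$.

By the induction hypothesis, $\hat x_{t-1-k}$ is within $C(k+1)$ of $(0,j)$. Stability of the server gives

$$\|y_t-(0,j)\|\le C.\tag{11}$$

Each worker starts the round within distance $2$ of $(0,j)$ and moves by at most $Ch_t$. This proves the second assertion when $h_0$ is small.

Let $s_t$ count the earlier rounds of the current block that used the current profile. Split the server's sum after $s_t$ terms, and use $\|g-\nabla f(x)\|\le L\rho$. This gives

$$X_{t+1}=X_t+h_tF^\pm(X_t)+h_te_t,\qquad\|e_t\|\le C\big(Ph_0+\tau^{-1}+\rho+(s_t+1)\theta^{s_t}\big).$$

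Consider a block with first step $h'$ and last step $h''$. The last error term contributes at most $Ch'$ over that block. Freezing $X_t$ at the start of the block shows that replacing $F^\pm$ by $F^{p_j}$ costs at most

$$C\big(h'+P(h'-h'')+P^2h'^2\big).$$

Over one phase, $\sum h'\le h_0+(H+1)/P$ and $\sum(h'-h'')\le h_0$. An unfinished block costs at most $CPh_0$. Since $F^{p_j}$ is Lipschitz, Gronwall's inequality bounds the distance to the flow by

$$C\big(P^{-1}+Ph_0+\tau^{-1}+\rho\big).$$

Choose $P$ large, and then choose $h_0$, $\tau^{-1}$ and $\rho$ small, so that this is below $\delta/2$. Phase $j$ then ends in $\mathcal B_j(\delta)$, which completes the induction.

*Step 5: conclusions.* Round $t$ belongs to a phase $j=\Theta(\sqrt t)$. By (11) and the positive mean of $W'$, we have $f(y_t)=\Theta(\sqrt t)$.

In every round, $|u_i-u^*|\le\varrho$. The first coordinate of $\nabla f(x_t^i)$ is thus close to $-\Lambda u^*$, and $|u^*|\ge1/3$. For $i\in\mathsf A$ and $k\in\mathsf B$, the first coordinate of $G_t^i-G_t^k$ is close to $\lambda-\Lambda>0$. Both errors can be made arbitrarily small by choosing $\varrho$, and then $\epsilon$, small in Steps 2 and 3. Both quantities in the theorem are therefore bounded below by some $c>0$.

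Finally, replace $f$ by $N^2f(\cdot/N)$ and scale the initial points by $N$. This preserves admissibility and $L$-smoothness. The iterates divided by $N$ follow the recursion for $f$ with gradient errors at most $L\rho/N$, and Step 4 used the perturbation only through this bound. Taking $N$ large permits any prescribed $\rho$ and gives $cN\ge g_0$. ∎
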